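# Rates of Convergence for Sequentially Adaptive Bayesian Learning with a Fixed Number of Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Used for optimization, sequentially adaptive Bayesian learning (SABL) raises an inverse temperature, called the power, as fast as an effective sample size target permits. Geweke and Durham (2017) derived the limiting growth rate of the power by treating the particles as an exact sample near a unique mode. This paper establishes the rate for the particle system itself, with the number of particles $N$ fixed and the number of cycles tending to infinity. The global modes must be interior, well separated and nondegenerate, but they may form a finite set or a compact manifold. The initial density is bounded above and below. The Metropolis phase keeps its proposal variance within fixed multiples of the temperature, takes a sufficiently large constant number of steps, and continues until most particles have moved. For large $N$, with probability at least $1-Ce^{-cN}$, every particle approaches the modal set geometrically, at bounded average cost per cycle. The long-run mean square error of the logarithmic growth rate is then of exact order $1/N$. Adaptation is essential: a new run that replays the same design almost surely stays a positive distance from the modes.

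## 1 Introduction

Sequentially adaptive Bayesian learning (SABL) maximizes a function $h$ by carrying a population of particles through the distributions proportional to $p_0\exp(rh)$ as the power $r$ increases. Each cycle reweights the particles, resamples them and applies Metropolis steps. The increment in power is chosen so that the relative effective sample size of the weights equals a target. For an objective with a single nondegenerate global mode, Geweke and Durham (2017, Proposition 6) found that the growth rate of the power tends to a constant determined by the target and the dimension.

Their derivation evaluates the effective sample size under a limiting normal distribution, so it describes a population that is in equilibrium in every cycle. An actual run has finitely many particles and takes finitely many Metropolis steps in each cycle. It will sometimes raise the power too far. Because the steps shrink geometrically, it is not evident that the particles can recover.

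Existing theory does not settle the matter. Beskos et al. (2016) prove limit theorems for adaptive tempering as $N\to\infty$ over finitely many cycles. Chopin et al. (2024) obtain geometric schedules for Gaussian targets at the population level. Zhou and Chen (2013) study annealing with prescribed schedules. Giraud and Del Moral (2017) give error bounds that are uniform in time. Their annealing theorem uses bounded increments of power and a number of Metropolis steps exponential in the power. Their adaptive analysis replaces the mutation kernels by deterministic limits, and they describe the fully adaptive problem as open. The finite sample bounds of Marion et al. (2023), Han et al. (2025) and Le Fay et al. (2026) concern prescribed sequences of targets, with effort per cycle that grows with the length of the sequence. To our knowledge no earlier result gives geometric convergence along an entire run of adaptive tempering with a fixed population.

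This paper provides such a result for SABL with one group of particles, two safeguards in the Metropolis phase, and sufficiently many particles and Metropolis steps. It strengthens Proposition 6 of Geweke and Durham in three ways. The conclusion concerns the realized powers and particles. The error due to a finite population is determined up to constant factors. And the objective need only be twice continuously differentiable near its global modes, which may be multiple or may form a manifold.

Several ideas are borrowed. Proving geometric convergence through the stability of a rescaled process is the method of Auger and Hansen (2016) for evolution strategies, and Gissler (2026) transfers such results from quadratic models to local minima. Drift conditions for random walk Metropolis go back to Roberts and Tweedie (1996), and the backward decomposition of sampling error is standard (Del Moral 2004). The new step is to show that the effective sample size rule corrects its own mistakes, however far from equilibrium the particles are within a neighborhood of the modes.

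Section 2 states the conditions and the algorithm. Section 3 presents the results, Section 4 gives two examples, and Section 5 concludes. All proofs are in Section 6.

## 2 The SABL algorithm for optimization

### 2.1 The optimization problem

Let $h$ be a real Borel function on a Borel set $\Theta\subseteq\mathbb R^m$, with finite supremum $\overline h$, and let $p_0$ be a probability density on $\Theta$. Write $U=\overline h-h$, and let $\overline\Theta=\{U=0\}$ be the *modal set*. The Boltzmann distribution at power $r\ge0$ is

$$\pi_r(\mathrm d\theta)=Z(r)^{-1}p_0(\theta)e^{-rU(\theta)}\,\mathrm d\theta .$$

**Condition 1** *(Modes and initial density.)*

*(a) $\overline\Theta$ is a nonempty compact $C^2$ submanifold without boundary, of dimension $m-d$ with $1\le d\le m$, lying in the interior of $\Theta$. When $d=m$ it is a finite set.*

*(b) $h$ is $C^2$ near $\overline\Theta$, and its Hessian $H(\phi)$ has rank $d$ at every $\phi\in\overline\Theta$.*

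*(c) For every $\delta>0$, $U$ is bounded away from zero on $\{\theta:\operatorname{dist}(\theta,\overline\Theta)\ge\delta\}$.*

*(d) $\Lambda=\sup_\Theta p_0/\inf_\Theta p_0<\infty$, and $p_0$ is continuous at every point of $\overline\Theta$.*

Conditions 3–5 of Geweke and Durham imply Condition 1 with a single mode and $d=m$. Here $h$ may be discontinuous away from $\overline\Theta$ and may have any number of inferior local modes. Let $0<\kappa_1\le\kappa_2$ bound the nonzero eigenvalues of $-H(\phi)$ over $\overline\Theta$.

### 2.2 The correction, selection and mutation phases

Let $\alpha\in(0,1)$ be the target for relative effective sample size. Let $\mu_\ell$ be the empirical distribution of the particles $\theta_1^{(\ell)},\dots,\theta_N^{(\ell)}$ at the end of cycle $\ell$, and write $\mu(f)=\int f\,\mathrm d\mu$.

**Algorithm 1** *(Safeguarded SABL.) Fix $0<a\le b$ and integers $K\le K'$. Set $r_0=0$ and draw $N$ particles independently from $p_0$. For $\ell=1,2,\dots$ execute three phases.*

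- *Correction (C). Find $r_\ell>r_{\ell-1}$ such that $w_\ell=\exp[-(r_\ell-r_{\ell-1})U]$ satisfies*
$$\mu_{\ell-1}(w_\ell)^2/\mu_{\ell-1}(w_\ell^2)=\alpha, \tag{1}$$
*and halt if there is no solution. Put $\nu_\ell(f)=\mu_{\ell-1}(w_\ell f)/\mu_{\ell-1}(w_\ell)$.*

- *Selection (S). Draw $N$ particles, independently given the past, from distributions whose average is $\nu_\ell$.*

- *Mutation (M). In step $k=1,\dots,\tau_\ell$, move each particle independently by a Gaussian random walk Metropolis step with target $\pi_{r_\ell}$. The proposal variance $\Sigma_{\ell,k}$ is any function of the past such that*
$$aI\le r_\ell\Sigma_{\ell,k}\le bI. \tag{2}$$
*A particle is stale if it has rejected every proposal in the current M phase. Let $\tau_\ell^\circ$ be the first $k\ge K$ at which at most $\alpha N/8$ particles are stale. The length $\tau_\ell$ is any stopping time with*
$$\tau_\ell^\circ\le\tau_\ell\le\max(\tau_\ell^\circ,K'). \tag{3}$$

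Equation (1) does not involve the unknown $\overline h$, and it has at most one solution (Geweke and Durham 2017, Proposition 1). The S phase covers multinomial, residual and stratified resampling. The M phase allows a multiple of the sample variance, tuned by acceptance rates and with its eigenvalues clipped to satisfy (2). Any mixing diagnostic may choose the stopping point within (3).

The safeguards have precedents in the regularized proposals of Haario et al. (2001) and in the rule of Drovandi and Pettitt (2011) that particles should move with high probability. Some safeguard is needed. Under multinomial resampling all selected particles coincide with probability at least $N^{-N}$ in each cycle. The sample variance is then zero, so the unguarded algorithm almost surely stalls.

## 3 Rates of convergence

### 3.1 The main result

Put $\bar r=\max(r,1)$ and $\rho_\ell=(r_\ell-r_{\ell-1})/\bar r_{\ell-1}$. Once the power has reached one, $\rho_\ell$ is its growth rate. Define

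$$\rho=\alpha^{-2/d}-1+\left[\left(\alpha^{-2/d}-1\right)\alpha^{-2/d}\right]^{1/2},\qquad \gamma=\log(1+\rho). \tag{4}$$

Thus $\rho$ is the positive root of $\mathcal R(t)=\alpha$, where $\mathcal R(t)=[(1+2t)/(1+t)^2]^{d/2}$. For $d=m$ it is the constant of Geweke and Durham. At the population level, replacing $m$ by $d$ is an immediate consequence of Laplace's method on a manifold (Hwang 1980). What requires proof is that a fixed population attains this rate.

**Proposition 1** *(Rate of convergence with fixed $N$.) Given Condition 1, there is $K_0$, depending only on $m,\alpha,a,b,\Lambda,\kappa_1,\kappa_2$, with the following property. For $K'\ge K\ge K_0$ there are positive constants $c,C,N_0$, independent of $N$ and of the rules used within (2) and (3), such that for each $N\ge N_0$ there is an event $\Omega_N$ of probability at least $1-Ce^{-cN}$ on which Algorithm 1 never halts and*

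*(a)*
$$\frac cN\le\liminf_{L\to\infty}\frac1L\sum_{\ell=1}^L[\log(1+\rho_\ell)-\gamma]^2\le\limsup_{L\to\infty}\frac1L\sum_{\ell=1}^L[\log(1+\rho_\ell)-\gamma]^2\le\frac CN;$$

*(b)* $\limsup_{\ell\to\infty}\left|\ell^{-1}\log r_\ell-\gamma\right|\le CN^{-1/2}<\gamma$;

*(c)* $\limsup_{\ell\to\infty}\max_{i\le N}\left|\ell^{-1}\log U(\theta_i^{(\ell)})+\gamma\right|\le CN^{-1/2}$, *and likewise with $\operatorname{dist}(\theta_i^{(\ell)},\overline\Theta)^2$ in place of $U(\theta_i^{(\ell)})$;*

*(d)* $\limsup_{L\to\infty}L^{-1}\sum_{\ell\le L}\tau_\ell\le K'+C/N$.

**Proof.** See Section 6. ■

By (c) and (d), a single successful run brings every particle within $\varepsilon$ of the modal set using $O(\log(1/\varepsilon))$ evaluations of $h$ as $\varepsilon\to0$. Neither $N$ nor $K$ depends on $\varepsilon$. By (a), $\rho_\ell$ does not converge to $\rho$ for fixed $N$. The limit is recovered in time average, with $\ell\to\infty$ first and $N\to\infty$ second.

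Geweke and Durham also use the sample variance of the particles to estimate the Hessian. This too has a counterpart for fixed $N$. Let $\widehat S_{\ell,k}$ be the sample variance after $k$ steps of the M phase in cycle $\ell$.

**Corollary 1** *In Proposition 1 suppose that $\overline\Theta=\{\theta^*\}$, and let $H=H(\theta^*)$. For every $\varepsilon>0$ there is $C_\varepsilon$, independent of $N$, such that almost surely on $\Omega_N$ the cycles with*
$$\max_{0\le k\le\tau_\ell}\left\|r_\ell\widehat S_{\ell,k}+H^{-1}\right\|>\varepsilon$$
*have upper density at most $C_\varepsilon/N$.*

**Proof.** See Section 6. ■

The default proposal variance in SABL is $s\widehat S$ with $0.1\le s\le2$. If the mode is unique, $a<0.1/\kappa_2$ and $b>2/\kappa_1$, then clipping alters this proposal in a long-run fraction $O(1/N)$ of the cycles.

### 3.2 Discussion

The mechanism can be described informally. The quantity $y=(rU)^{1/2}$ measures distance from the modes in units of the Metropolis step. Raising the power multiplies $y$ by $(1+\rho_\ell)^{1/2}$, whereas $K$ Metropolis steps reduce a large $y$ only by an amount of order $K$. With a prescribed growth rate, a population that falls far enough behind is therefore lost.

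Rule (1) prevents this. If the particles are at distance $y$ and are spread over a range $D$, then (1) forces $\rho_\ell=O(1/(yD))$. The increase in $y$ is then $O(1/D)$, however large $y$ may be. The M phase keeps $1/D$ of order one, uniformly in $K$. For $K$ large enough the population is pulled back from any distance within a neighborhood of the modes.

No mixing between modes is required. The heights of the barriers between them affect $N_0$, $c$ and $C$, but not $K_0$.

### 3.3 The two-pass algorithm

The two-pass device of Durham and Geweke (2014) records the design of an adaptive run and replays it with new random numbers, so that non-adaptive limit theory applies. This is valid for a fixed number of cycles as $N\to\infty$. It cannot yield Proposition 1.

**Proposition 2** *(Failure of fixed designs.) Given Condition 1, suppose that the powers, the proposal variances and the numbers of Metropolis steps are fixed in advance and satisfy (2). Number all Metropolis steps consecutively, let $s_t$ be the power at step $t$, and suppose that $\liminf t^{-1}\log s_t>0$. Then for every $N$, almost surely,*
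$$\liminf_{\ell\to\infty}\min_{i\le N}\operatorname{dist}(\theta_i^{(\ell)},\overline\Theta)>0 .$$

**Proof.** See Section 6. ■

By Proposition 1(b) and (d), every design generated on $\Omega_N$ satisfies these hypotheses. The first pass converges to the modal set and the second almost surely does not, although its limiting error may be very small.

## 4 Examples

Take $\alpha=1/2$ and a uniform initial density on a closed rectangle containing the modes in its interior.

The log kernels in Cases 1–3 of the bivariate example of Geweke and Durham (2017, Section 5.1) have
$$U(\theta)=\tfrac12\left[(\theta_1\theta_2-1)^2+(\theta_1+\theta_2-v)^2\right],\qquad v=3,6,9 .$$
Each has two nondegenerate global modes, so their Proposition 6 does not apply. Proposition 1 applies with $d=2$ and $\rho=1+\sqrt2$.

For $U(\theta)=(|\theta|^2-1)^2$ the modal set is the unit sphere and the Hessian has rank one. Proposition 1 applies with $\rho=3+2\sqrt3$ in every dimension $m$. The rate is governed by the number of identified directions.

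## 5 Conclusions

With safeguards (2) and (3) and enough Metropolis steps, one sufficiently large population sustains the geometric rate of SABL indefinitely, outside an event of exponentially small probability. It does so because the schedule responds to the particles.

The analysis assumes exact arithmetic and a single group of particles. It does not cover modes on the boundary or modes that are degenerate in a normal direction. The constants are not intended as practical recommendations, and the smallest possible $K_0$ remains unknown.

## 6 Proofs of propositions

### 6.1 Preliminaries

A constant is *local* if it depends only on $m,\alpha,a,b,\Lambda,\kappa_1,\kappa_2$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $h,p_0,K,K'$, but not on $N$, $\ell$ or the rules of the M phase. Throughout, $N$ is sufficiently large. For functions, $\|\cdot\|$ is the supremum norm.

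At power $r$ write $y=(rU)^{1/2}$ and $V=e^y$. In expressions referring to cycle $\ell$ the power is $r_\ell$. A Metropolis kernel is *admissible* if its proposal variance satisfies (2).

Let $\mathcal F_\ell$ be the history through cycle $\ell$. The C phase of cycle $\ell$ is $\mathcal F_{\ell-1}$-measurable. *Stage* $0$ of a cycle follows selection, and stage $k$ follows Metropolis step $k$. Denote the empirical distribution at stage $k$ by $\mu_{\ell,k}$ and the kernel of step $k$ by $P_{\ell,k}$. The sampling errors are
$$\xi_{0,0}=\mu_0-\pi_0,\qquad \xi_{\ell,0}=\mu_{\ell,0}-\nu_\ell,\qquad \xi_{\ell,k}=\mu_{\ell,k}-\mu_{\ell,k-1}P_{\ell,k},$$
with $\xi_{\ell,k}=0$ for steps not executed. Given the preceding history, $\xi_{\ell,k}(g)$ is an average of $N$ independent centered variables.

For small $\delta$, the points within $2\delta$ of $\overline\Theta$ lie in $\Theta$ and have tubular coordinates $\theta=\phi+s\omega$. Here $\phi\in\overline\Theta$, $\omega$ is a unit normal at $\phi$, and $s=\operatorname{dist}(\theta,\overline\Theta)$. Lebesgue measure is $(1+O(s))s^{d-1}\mathrm ds\,\varpi(\mathrm d\phi,\mathrm d\omega)$, where $\varpi$ is the natural measure on the unit normal bundle. The kernel of $H(\phi)$ is the tangent space. We may therefore fix $\delta$ so that in this tube the factor $1+O(s)$ lies in $[1/2,2]$, the Hessian has norm at most $2\kappa_2$, and $\partial U/\partial s\ge\kappa_1s/2$. Then

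$$\kappa_1s^2/4\le U\le\kappa_2s^2,\qquad \partial U^{1/2}/\partial s\ge\kappa:=\kappa_1/(4\sqrt{\kappa_2}). \tag{5}$$

Call a point *near* if $s\le\delta$. Let $u_0>0$ be the infimum of $U$ over points that are not near, and put $r_\circ=\max(1,4/\delta^2)$.

Dominated convergence in tubular coordinates shows that $r^{d/2}Z(r)$ has a finite positive limit. Hence, uniformly for bounded $t\ge0$,

$$\pi_r(e^{-ty^2})=Z((1+t)r)/Z(r)\to(1+t)^{-d/2}\qquad(r\to\infty). \tag{6}$$

If $r\to\infty$, $\phi_r\to\phi$ in $\overline\Theta$ and $x_r\to x$ along a sequence, then

$$rU(\phi_r+x_r/\sqrt r)\to|\Gamma x|^2,\qquad p_0(\phi_r+x_r/\sqrt r)\to p_0(\phi), \tag{7}$$

where $\Gamma$ is a $d\times m$ matrix with $\Gamma'\Gamma=-H(\phi)/2$. The image under $\Gamma$ of the limiting Metropolis chain is a Metropolis chain in the *quadratic model*. This model has state space $\mathbb R^d$, $U(\theta)=|\theta|^2$, constant $p_0$, and bounds $a\kappa_1/2$ and $b\kappa_2/2$ in (2).

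### 6.2 One Metropolis step and one correction

**Lemma 1** *There are local $q,\lambda\in(0,1)$ and $B\ge1$ such that every admissible kernel $P$ at a power $r\ge r_\circ$ satisfies $PV^4\le BV^4$ and, from every near point $\theta$:*

*(a) the probability of rejection is at most $q$;*

*(b) $PV(\theta)\le\lambda V(\theta)+B$;*

*(c) for any interval $\mathcal I$, the proposal is near and has $y\in\mathcal I$ with probability at most $B|\mathcal I|$.*

*Part (b) also holds at every point in the quadratic model.*

**Proof.** A proposal that raises $y$ by $v>0$ is accepted with probability at most $\Lambda e^{-2yv-v^2}$. This gives $PV^4\le(1+\Lambda e^4)V^4$, and the same bound for $V$. For $y\ge1$, upward moves contribute at most
$$\sup_{v>0}\Lambda(e^v-1)e^{-2yv}\le\Lambda/(2y-1)$$
to $PV/V-1$.

Write the proposal as $\theta'=\theta+z/\sqrt r$. Let $z$ lie in the ball of radius $1/2$ about $-\nabla U(\theta)/|\nabla U(\theta)|$, or about any unit vector if $\theta\in\overline\Theta$. This event has probability bounded below by a local constant. By (5), $\sqrt r|\nabla U|\ge2\kappa y$, so Taylor's theorem gives
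$$y(\theta')^2\le y^2-\kappa y+4\kappa_2 .$$
The proposal is accepted with probability at least $e^{-4\kappa_2}/\Lambda$, which proves (a). If $y\ge8\kappa_2/\kappa$ it lowers $y$ by at least $\kappa/4$. Thus $PV\le\lambda V$ when $y$ exceeds a local threshold, and below the threshold $PV$ is bounded by a local constant. This proves (b). The same argument applies to the quadratic model.

For (c), put $\psi(\cdot)=r^{m/2}\exp(-r|\cdot-\theta|^2/4b)$. The proposal density at $\phi+s\omega$ is at most a local multiple of $\psi(\phi+s'\omega)$ for every $s'\in[s,s+r^{-1/2}]$. For $s\le\delta$, that density times $s^{d-1}$ is therefore at most a local multiple of
$$\sqrt r\int_0^{2\delta}\psi(\phi+s'\omega)(s')^{d-1}\,\mathrm ds' .$$
By (5) the set in (c) meets each normal ray in an interval of length at most $|\mathcal I|/(\kappa\sqrt r)$. Integrating over that interval and then with respect to $\varpi$ gives a local multiple of $|\mathcal I|\int\psi$. The last integral is a local constant. ■

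Let $D_\ell$ be the length of the shortest closed interval containing the $y$-values of at least $\alpha N/4$ particles at the end of cycle $\ell$. Put $\chi=\log(4/\alpha)$ and $W_\ell=\log\nu_\ell(V)\ge0$. The next lemma is deterministic and is the source of stability.

**Lemma 2** *If $r_\ell\ge1$ and $D_\ell>0$, the next C phase has a solution, and*
$$\frac{\log(1/\alpha)}{\mu_\ell(V)}\le\rho_{\ell+1}\le\frac{4\chi}{D_\ell^2},\qquad \mu_\ell(w_{\ell+1})\ge e^{-\rho_{\ell+1}\mu_\ell(V)},\qquad e^{W_{\ell+1}}\le2e^{3\chi/D_\ell}\mu_\ell(V).$$

**Proof.** As the increment of power grows, the left side of (1) passes continuously from one to the fraction of particles with minimal $y$. That fraction is below $\alpha/4$, so a solution exists.

Write $\mu=\mu_\ell$, $D=D_\ell$, $t=\rho_{\ell+1}$ and $w=e^{-ty^2}$. Since $w^2\le w$ and $y^2\le e^y$, Jensen's inequality gives $\alpha\ge\mu(w)\ge e^{-t\mu(V)}$. This proves the two lower bounds.

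Define $y_0\ge0$ by $\mu(w)=e^{-ty_0^2}$, and let $u=w/\mu(w)$. Then $\mu(u)=1$ and $\mu(u^2)=1/\alpha$. Each of the sets $\{u<1/4\}$ and $\{u>4/\alpha\}$ contributes at most $1/4$ to $\mu(u)$. By Cauchy–Schwarz, the remaining set has $\mu$-measure at least $\alpha/4$. On that set $t|y^2-y_0^2|\le\chi$, so $|y-y_0|\le\sqrt{\chi/t}$ and $ty_0|y-y_0|\le\chi$. Consequently
$$\sqrt t\le2\sqrt\chi/D,\qquad ty_0\le2\chi/D .$$

The new value of $y$ is $(1+s)y$, where $s=\sqrt{1+t}-1\le\min(t/2,\sqrt t)$. With $y_1=y_0+1$ we have $sy_1\le3\chi/D$. Now split $e^{W_{\ell+1}}=\mu(ue^{sy}e^y)$ at $y_1$.

The part with $y\le y_1$ is at most $e^{sy_1}\mu(ue^y)\le e^{sy_1}\mu(e^y)$, because $u$ is decreasing in $y$ and $e^y$ is increasing. For $y>y_1$ we have $s(y-y_1)\le t(y^2-y_0^2)$, and hence $ue^{sy}\le e^{sy_1}$. Adding the two parts completes the proof. ■

We now choose the remaining local constants. Put
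$$\beta=-\log\lambda,\qquad D_0=\frac1{8B}\left[\frac{\alpha(1-q)}{8e}\right]^2,\qquad B_1=\frac{2B}{1-\sqrt\lambda}.$$
Call cycle $\ell$ *regular* if $\eta\le\rho_\ell\le1/\eta$ and $\mu_{\ell-1}(w_\ell)\ge\eta$. Choose the local constant $\eta\in(0,1)$ no larger than $\rho/2$, $1/(2\rho)$ or $(1+2\rho)^{-d/2}/2$. By Lemma 2 we may also require that, when $r_\ell\ge1$,

$$\mu_\ell(V)\le B_1\ \text{ and }\ D_\ell\ge D_0\quad\Longrightarrow\quad\text{cycle }\ell+1\text{ is regular}. \tag{8}$$

In a regular cycle with $r_{\ell-1}\ge1$,

$$w_\ell\le e^{-\eta y^2/2},\qquad \nu_\ell(V^4)\le B_2:=\eta^{-1}e^{8/\eta}. \tag{9}$$

We use the following form of Harris's theorem (Hairer and Mattingly 2011, Theorem 1.3). Suppose that $PV\le\lambda V+B$, and that on $\{V\le v\}$, for some $v>2B/(1-\lambda)$, the kernel $P$ dominates $\epsilon$ times a fixed probability measure. Then $P$ contracts the distance $\int(1+\beta'V)\,\mathrm d|\mu-\mu'|$ between probability measures by a factor $\lambda'<1$. The constants $\beta'>0$ and $\lambda'$ depend only on $\lambda,B,v,\epsilon$.

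In the quadratic model, scale to $r=1$. All admissible kernels satisfy these hypotheses with common local constants, since on a bounded set they dominate a multiple of the uniform distribution on the unit ball. Their products therefore converge geometrically to the common invariant distribution. Define $R$ by $e^{-\eta R^2/2}=\eta/4$. For a sufficiently large local $K_0$, every product of $k\ge K_0$ admissible kernels in the quadratic model satisfies

$$|P_1\cdots P_kg(\theta)|\le(\eta/4)\|g\|\qquad\text{if } y(\theta)\le R\text{ and }\pi_r(g)=0. \tag{10}$$

Put $B_3=4+3\chi/D_0$, and enlarge $K_0$ so that for $K\ge K_0$,

$$q^K\le\alpha/48,\qquad\beta K\ge2B_3,\qquad2\lambda^{K/2}B_2\le B_1. \tag{11}$$

Fix $K'\ge K\ge K_0$ from now on.

### 6.3 One cycle

A cycle *escapes* if some particle is not near at one of its stages. Let $\mathcal N_\ell$ be the event that cycle $\ell$ does not escape. Let $\tau'_\ell$ be the stage of first escape, or $\tau_\ell$ if there is none. Call the cycle *steady* if it does not escape, $\tau_\ell\le K'$, $D_\ell\ge D_0$, and

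$$\mu_{\ell,0}(V)\le2\nu_\ell(V),\qquad\mu_{\ell,k}(V)\le\max\{\sqrt\lambda\,\mu_{\ell,k-1}(V),B_1\}\quad(1\le k\le\tau_\ell). \tag{12}$$

Put $n=\lceil\alpha N/8\rceil$.

**Lemma 3** *Condition on a history $\mathcal F_{\ell-1}$ in which $r_{\ell-1}\ge r_\circ$ and the C phase of cycle $\ell$ has a solution. Then:*

*(a) $\Pr(\tau'_\ell>k)\le(q^{k-K}/2)^n$ for $k\ge K'$.*

*(b) $\mathrm E[D_\ell^{-4};\mathcal N_\ell]\le5(2D_0)^{-4}$ and $\Pr(\mathcal N_\ell,\ D_\ell<D_0)\le Ce^{-cN}$.*

*(c) $\mathrm E\mu_{\ell,\tau'_\ell}(V)\le Ce^{W_\ell}$ and $\Pr(\mathcal N_\ell^c)\le CN\exp(W_\ell-\sqrt{r_\ell u_0})$.*

*(d) There is $\zeta\ge0$ with $\mathrm E\zeta^4\le B_3^4$ such that, almost surely on $\mathcal N_\ell$, the next C phase has a solution and $W_{\ell+1}\le\max(W_\ell-\beta K,C)+\zeta$.*

*(e) The probability that the cycle escapes or is steady is at least a constant $c_1\in(0,1)$. It is at least $1-CN^{-2}$ if the cycle is regular.*

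*(f) If the cycle is steady, then cycle $\ell+1$ is regular or $W_{\ell+1}\le W_\ell-1$. If it is steady and regular, then cycle $\ell+1$ is regular.*

**Proof.** We drop the subscript $\ell$ on $\tau,\tau',D,\mathcal N$.

(a) If $\tau'>k\ge K'$, then some $n$ particles are near and have rejected $k$ proposals each. There are at most $(8e/\alpha)^n$ sets of $n$ particles. Apply Lemma 1(a) and (11).

(b) Suppose that $\mathcal N$ occurs, $\tau=k$ and $D\le v$. At most $\alpha N/8$ particles are stale, so some $n$ particles that have moved have $y$-values within $v$ of one another. Fix these particles and the steps $t_i\le k$ at which they last moved. Reveal the moves in order of step, and within a step in order of particle.

The first of the $n$ final moves determines an interval of length $2v$. Each of the other $n-1$ must land in this interval, which has conditional probability at most $2Bv$. Each subsequent rejection has conditional probability at most $q$. The probability is thus at most $(2Bv)^{n-1}\prod_iq^{k-t_i}$. Summing over the $t_i$ and over sets of particles, and using $n\le2(n-1)$,
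$$\Pr(\mathcal N,\tau=k,D\le v)\le\left[\frac{8e}{\alpha(1-q)}\right]^n(2Bv)^{n-1}\le\left(\frac v{4D_0}\right)^{n-1}.$$
The left side is also at most $\Pr(\tau'\ge k)$. Take the geometric mean of the two bounds and sum over $k$, using (a). For large $N$,
$$\Pr(\mathcal N,D\le v)\le C(v/4D_0)^{(n-1)/2}\le(v/2D_0)^{(n-1)/2}.$$
Both assertions follow once $n\ge11$.

(c) On $\{\tau'\ge k\}$, Lemma 1(b) bounds the conditional mean of $\mu_{\ell,k}(V)$ by $\lambda\mu_{\ell,k-1}(V)+B$. Optional stopping gives $\mathrm E\mu_{\ell,\tau'}(V)\le e^{W_\ell}+B\,\mathrm E\tau'\le Ce^{W_\ell}$. On escape, $\mu_{\ell,\tau'}(V)\ge N^{-1}\exp\sqrt{r_\ell u_0}$. Apply Markov's inequality.

(d) Iterating the same drift inequality for $K$ steps and then applying optional stopping gives
$$\mathrm E[\mu_\ell(V);\mathcal N]\le\lambda^Ke^{W_\ell}+C .$$
Let $Y$ be $\mu_\ell(V)1_{\mathcal N}$ divided by the right side. Then $\mathrm EY\le1$, so $\mathrm E(\log^+Y)^4\le24$. By (b), $D>0$ almost surely on $\mathcal N$. Lemma 2 proves the claim with $\zeta=\log4+\log^+Y+3\chi D^{-1}1_{\mathcal N}$, and (b) with Minkowski's inequality bounds its fourth moment.

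(e) Consider the inequalities (12) for $0\le k\le\min(\tau',K')$. In each, the conditional mean of the left side is at most $(1+\sqrt\lambda)/2$ times the right side. By Markov's inequality they all hold with probability at least $[(1-\sqrt\lambda)/2]^{K'+1}$. Removing the exponentially unlikely events $\{\tau'>K'\}$ and $\mathcal N\cap\{D<D_0\}$ proves the first assertion.

Failure of the $k$th inequality requires $\xi_{\ell,k}(V)\ge c$. In a regular cycle, (9) and $PV^4\le BV^4$ give $\mathrm E[\mu_{\ell,k}(V^4);k\le\tau]\le B^kB_2$. The fourth moment inequality for independent sums then gives $\mathrm E\xi_{\ell,k}(V)^4\le CN^{-2}$ for $k\le K'$. This proves the second assertion.

(f) In a steady cycle $\mu_\ell(V)\le\max(2\lambda^{K/2}e^{W_\ell},B_1)$. If $\mu_\ell(V)\le B_1$, use (8). By (9) and (11) this case always applies in a regular cycle. Otherwise Lemma 2 and (11) give
$$W_{\ell+1}\le W_\ell-\beta K/2+\log4+3\chi/D_0\le W_\ell-1 .\qquad■$$

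### 6.4 Propagation of sampling error

Consider a hypothetical cycle from power $r$ to power $r'=r+\rho'\bar r$, with a normalizing number $\overline w\in(0,1]$ and admissible kernels $P_1,\dots,P_k$ at power $r'$, where $k\ge0$. Associate with it the operator
$$Qg=\overline w^{-1}e^{-(r'-r)U}P_1\cdots P_kg .$$
Its norm is at most $1/\overline w$, and $\pi_{r'}(g)=0$ implies $\pi_r(Qg)=0$. For an actual cycle take $\overline w=\mu_{\ell-1}(w_\ell)$.

A *design* is a finite sequence of consecutive hypothetical cycles. It is *good* if every cycle has $\rho'\in[\eta,1/\eta]$, $\overline w\ge\eta$ and $k\le K'$, and every cycle except possibly the last has $k\ge K$. An actual cycle is *good* if it is regular and $\tau_\ell\le K'$. Put $A_0=8/\eta$.

**Lemma 4** *For each $J$ there is $r(J)\ge1$ such that every good design of length $j\le J$, from a power $r\ge r(J)$ to a power $r'$, satisfies*
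$$\left\|Q_1\cdots Q_j\left[e^{-tr'U}-(1+t)^{-d/2}\right]\right\|\le A_04^{-j}\qquad(\eta\le t\le2/\eta).$$

**Proof.** The case $j=0$ is trivial. In the quadratic model the bracket has mean zero under $\pi_{r'}$ and norm at most one. The operator $Q_j$ has norm at most $1/\eta$. Each other operator reduces the norm of a centered function by a factor of at least four: use (10) where $y\le R$, and the bound on the weight in (9) where $y>R$. In that model the bound therefore holds with $A_0/2$.

Suppose that the lemma fails. Then for some $j$ there are designs starting from powers $r\to\infty$, values of $t$, and points $\theta_r$ at which the function exceeds $A_04^{-j}$ in absolute value. Its absolute value is at most $\eta^{-j}e^{-\eta rU}$, so $rU(\theta_r)$ is bounded. Hence $\theta_r=\phi_r+x_r/\sqrt r$ with $\phi_r\in\overline\Theta$ and $x_r$ bounded.

Pass to a subsequence along which the numbers of steps are constant and $\phi_r$, $x_r$, $t$, the growth rates, the normalizing numbers and the scaled proposal variances all converge. The value at $\theta_r$ is an expectation over finitely many Gaussian increments. The integrand is a finite sum, over patterns of acceptance and rejection, of bounded products of weights, acceptance or rejection probabilities, and the bracket. By (7) and dominated convergence, this value tends to the corresponding value in the quadratic model at $\Gamma x$, where $x=\lim x_r$. That contradicts the bound $(A_0/2)4^{-j}$. ■

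Define
$$\Delta_\ell=\max_{0\le k\le\tau_\ell}\ \sup_{\eta\le t\le2/\eta}\left|\mu_{\ell,k}(e^{-ty^2})-(1+t)^{-d/2}\right| .$$
We have $\mathcal R(\rho/2)>\alpha>\mathcal R(2\rho)$. By the choice of $\eta$, there is therefore $\epsilon_0>0$ such that cycle $\ell+1$ is regular whenever $r_\ell\ge1$ and the inner supremum at $k=\tau_\ell$ is at most $\epsilon_0$.

Fix $J_0$ with $A_04^{-J_0}\le\epsilon_0/2$. Then fix $r_*\ge\max(r_\circ,r(J_0))$ such that, for $r\ge r_*$, the error in (6) is at most $\epsilon_0/2$ on $[\eta,2/\eta]$ and $\eta^{-1}e^{-\eta ru_0}\le\alpha/32$.

Powers below $r_*$ need separate constants. Under $\pi_r$, the relative effective sample size at growth rate $t$ is
$$\frac{Z(r+t\bar r)^2}{Z(r)Z(r+2t\bar r)} .$$
Uniformly in $r\le r_*$, this tends to one as $t\to0$ and to zero as $t\to\infty$. Hence there are $\eta_1\in(0,\eta]$ and $\epsilon_1\in(0,\alpha\eta_1/64]$ with the following property. Suppose that $r_\ell\le r_*$ and that $\mu_\ell(e^{-t\bar r_\ell U})$ is within $\epsilon_1$ of its value under $\pi_{r_\ell}$ for all $t\in[\eta_1,2/\eta_1]$. Then the next C phase has a solution with

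$$\eta_1\le\rho_{\ell+1}\le1/\eta_1,\qquad\mu_\ell(w_{\ell+1})\ge\eta_1. \tag{13}$$

Choose $R_0$ such that $\pi_r(|\theta|>R_0)\le\alpha\eta_1/64$ for all $r\le r_*$. At powers in $[\eta_1,r_*(1+1/\eta_1)]$, the rejection probability on $\{|\theta|\le R_0\}$ is at most some $q_1<1$. This is because the proposal is near, where $U$ is bounded, with probability bounded below. Choose $K_1\ge K'$ with $q_1^{K_1}\le\alpha/48$.

Call an actual or hypothetical cycle *tame* if it obeys the bounds in (13) and has at most $K_1$ steps. Good cycles are tame. Put
$$L_1=\lceil r_*/\eta_1\rceil,\qquad L_2=L_1+J_0,\qquad A=A_0+(4/\eta_1)^{L_2}.$$

The *test functions* at power $r'$ are $1\{|\theta|>R_0\}$ and $e^{-t\bar r'U}$ for $t\in[\eta_1,2/\eta_1]$. Let $\mathcal G_j(r)$ consist of the functions
$$P_1\cdots P_iQ_1\cdots Q_j(f-v),\quad\text{truncated at }\pm A4^{-j}.$$
Here the $P$'s are at most $K_1$ admissible kernels at power $r$ (none if $r=0$), the $Q$'s form a tame design starting from $r$, $f$ is a test function at its final power, and $|v|\le1$. Define
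$$\Xi_\ell=\sup_{j\ge0}\,2^j\sum_{k=0}^{K_1}\ \sup_{g\in\mathcal G_j(r_\ell)}|\xi_{\ell,k}(g)| .$$
Taking the supremum over all future designs is what permits arbitrary adaptation.

**Lemma 5** *We have $\Xi_\ell\le C$ and $\Pr(\Xi_\ell>s\mid\mathcal F_{\ell-1})\le Ce^{-cNs^2}$ for all $s>0$, where $\mathcal F_{-1}$ is trivial.*

**Proof.** The first bound follows from truncation.

Apart from at most $C^{j+1}$ discrete choices, a member of $\mathcal G_j(r)$ is determined by at most $C(j+1)$ numbers in a fixed bounded set. These are the growth rates, the normalizing numbers, the entries of the scaled variances, $t$ and $v$. The logarithms of the successive powers and of their increments are Lipschitz in these numbers, with constant $C^{j+1}$.

In supremum norm, $e^{-sU}$ is $1$-Lipschitz in $\log s$. The acceptance probability at power $r'$ is $\Lambda$-Lipschitz in $\log r'$, because ratios of values of $p_0$ lie in $[1/\Lambda,\Lambda]$. The distribution $N(0,\Sigma)$ is Lipschitz in total variation as a function of $(\log r',r'\Sigma)$. Every operator has norm at most $1/\eta_1$, so the whole parameterization is Lipschitz with constant $C^{j+1}$. Uniformly in $r$, the logarithm of the $\epsilon$-covering number of $\mathcal G_j(r)$ is therefore at most $C(j+1)[j+1+\log^+(1/\epsilon)]$. In particular the suprema can be taken over countable sets.

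Condition on the history preceding stage $k$. By Hoeffding's inequality, $\sqrt N\xi_{\ell,k}$ has sub-Gaussian increments for the supremum norm. Dudley's inequality bounds the expected supremum of such a process, with the zero function adjoined, by a universal multiple of the integral of the square root of the log covering number (van der Vaart and Wellner 1996, Corollary 2.2.8). Thus $Z_{j,k}=\sup_{g\in\mathcal G_j(r_\ell)}|\xi_{\ell,k}(g)|$ has conditional mean at most $C(j+1)4^{-j}N^{-1/2}$.

Changing one particle changes $Z_{j,k}$ by at most $2A4^{-j}/N$. The bounded differences inequality (McDiarmid 1989) gives
$$\Pr\left(2^jZ_{j,k}>CN^{-1/2}+s\right)\le\exp(-4^jNs^2/2A^2).$$
Sum over $j$ and $k$ when $Ns^2\ge1$, and adjust the constants. ■

Suppose that cycles $\ell-J+1,\dots,\ell$ are tame, and cut off the last at stage $k$. Let $Q^{(i)}$ be the operator of cycle $i$. Put $g_0=f-v$ and $g_j=Q^{(\ell-j+1)}g_{j-1}$. The definitions give
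$$\mu_{\ell,k}(g_0)=\sum_{i=0}^k\xi_{\ell,i}(P_{\ell,i+1}\cdots P_{\ell,k}g_0)+\mu_{\ell-1}(g_1).$$
If $\|g_j\|\le A4^{-j}$ for $j<J$, truncation has no effect, and iteration yields
$$|\mu_{\ell,k}(g_0)|\le\sum_{j<J}2^{-j}\Xi_{\ell-j}+|\mu_{\ell-J}(g_J)| .$$

We apply this in two ways. First, suppose that $\ell\le L_2$ and cycles $1,\dots,\ell$ are tame. Take $v=\pi_{r_\ell}(f)$ and $J=\ell$. Then $\|g_j\|\le\eta_1^{-j}\le A4^{-j}$ and $\pi_0(g_\ell)=0$, so every test function satisfies

$$|\mu_\ell(f)-\pi_{r_\ell}(f)|\le\sum_{j\le\ell}2^{-j}\Xi_{\ell-j}. \tag{14}$$

Second, suppose that the last $J'\le J$ cycles are good and $r_{\ell-J'}\ge r(J)$. Then Lemma 4 gives

$$\Delta_\ell\le\sum_{j<J'}2^{-j}\Xi_{\ell-j}+A_04^{-J'}. \tag{15}$$

### 6.5 The whole run

Put $\epsilon_2=\min(\epsilon_0,\epsilon_1)/4$. Let $E_\ell$ be the event that cycles $1,\dots,\ell$ are tame, those among them that start from a power at least $r_*$ are good, and $\Xi_0,\dots,\Xi_\ell\le\epsilon_2$.

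**Lemma 6** *We have $\Pr(E_{N-1})\ge1-Ce^{-cN}$. On $E_{N-1}$, cycle $N$ is regular, $r_{N-1}\ge r_*$, and $r_N\ge(1+\eta)^{N/2}$.*

**Proof.** On $E_\ell$ we have $r_j\ge j\eta_1$ for $j\le\ell$.

If $r_\ell<r_*$, then $\ell<L_1$. Inequality (14) gives (13), and also $\nu_{\ell+1}(|\theta|>R_0)\le\alpha/32$.

If $r_\ell\ge r_*$, use (14) when $\ell\le L_2$, and (15) with $J'=J=J_0$ otherwise. The relevant error is at most $2\epsilon_2+\epsilon_0/2\le\epsilon_0$, so cycle $\ell+1$ is regular. Moreover $\nu_{\ell+1}$ gives mass at most $\eta^{-1}e^{-\eta r_\ell u_0}\le\alpha/32$ to points that are not near.

In either case Hoeffding's inequality shows that, outside probability $e^{-cN}$, at most $\alpha N/16$ selected particles lie in the exceptional set. Among the others, the number still stale after $K_1$ steps in the first case, or $K$ steps in the second, is stochastically dominated by a binomial $(N,\alpha/48)$ variable. Outside probability $e^{-cN}$ this number is also at most $\alpha N/16$. By (3), cycle $\ell+1$ is then tame in the first case and good in the second.

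With Lemma 5 this gives $\Pr(E_{\ell+1}\mid\mathcal F_\ell)\ge1-Ce^{-cN}$ on $E_\ell$, and $\Pr(E_0)\ge1-Ce^{-cN}$. Sum the failure probabilities. Finally, on $E_{N-1}$ cycles $L_1+1,\dots,N$ are regular, so $r_N\ge(1+\eta)^{N-L_1}$. ■

Let $\sigma$ be the first cycle $\ell\ge N$ that escapes, and set $\Omega_N=E_{N-1}\cap\{\sigma=\infty\}$. Null sets are discarded from $\Omega_N$ without comment. By Lemma 3(d), the algorithm never halts on $\Omega_N$.

**Lemma 7** *We have $\Pr(\Omega_N)\ge1-Ce^{-cN}$. On $\Omega_N$ the irregular cycles have upper density at most $C/N$, and $W_\ell\le\ell+C$ for all large $\ell$.*

**Proof.** Condition on a history in $E_{N-1}$. For $\ell\ge N$ put $X_\ell=1+W_\ell$ if $\ell\le\sigma$ and cycle $\ell$ is irregular, and put $X_\ell=0$ otherwise. Then $X_\ell$ is $\mathcal F_{\ell-1}$-measurable and $X_N=0$. By (9), $W_\ell\le X_\ell+\log B_2$ for $\ell\le\sigma$. Write $\mathrm E_\ell$ for expectation given $\mathcal F_{\ell-1}$.

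By Lemma 3(d), $X_{\ell+1}\le\max(X_\ell-\beta K,C)+\zeta$, and (11) gives $\mathrm E_\ell\zeta\le\beta K-1$. Hence, for some constant $C_1$,
$$\mathrm E_\ell X_{\ell+1}\le X_\ell-1+(C_1+1)1\{X_\ell<C_1\}.$$
On expanding the fourth power, the negative cubic term dominates for large $X_\ell$, so $\mathrm E_\ell X_{\ell+1}^4\le X_\ell^4+C$. Thus

$$\mathrm EX_\ell^4\le C\ell. \tag{16}$$

If cycle $\ell$ escapes or is steady, Lemma 3(f) gives $X_{\ell+1}\le(X_\ell-1)^+$. Put $\vartheta=c_1/2$ and
$$\Phi(x)=x+(C_1+1)\vartheta^{-C_1}(1-\vartheta^x).$$
When $X_\ell>0$ we have $X_\ell\ge1$, and Lemma 3(e) gives $\mathrm E_\ell\vartheta^{X_{\ell+1}}\ge c_1\vartheta^{X_\ell-1}=2\vartheta^{X_\ell}$. It follows that $\mathrm E_\ell\Phi(X_{\ell+1})\le\Phi(X_\ell)-1$.

When $X_\ell=0$, the variable $\Phi(X_{\ell+1})$ is at most $C+\zeta$, and it vanishes outside an event of probability $CN^{-2}$. By Cauchy–Schwarz its conditional mean is at most $C/N$. Summing these inequalities,

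$$\sum_{j=N}^\ell1\{X_j>0\}\le C\ell/N+\mathcal M_\ell,\qquad\mathcal M_\ell=\sum_{j=N}^\ell\left[\Phi(X_{j+1})-\mathrm E_j\Phi(X_{j+1})\right]. \tag{17}$$

By (16), the martingale $\mathcal M_\ell$ has $\mathrm E\mathcal M_\ell^2\le C\ell^{3/2}$. Doob's inequality on dyadic blocks gives
$$\Pr\left(\sup_{\ell\ge T}|\mathcal M_\ell|/\ell>\epsilon\right)\le C\epsilon^{-2}T^{-1/2}.$$
In particular $\mathcal M_\ell/\ell\to0$ almost surely, which proves the assertion about density. By (16) and Borel–Cantelli, $X_\ell\le\ell$ eventually, which proves the assertion about $W_\ell$.

It remains to bound the probability of escape. Take $T=(1+\eta)^{N/8}$. Outside an event of probability $CT^{-1/2}$, we have $X_\ell\le\max(\ell,T)$ for all $\ell\ge N$ and $\mathcal M_\ell\le\ell/8$ for all $\ell\ge T$. In that case (17) shows that, for $T\le\ell\le\sigma$, at least $\ell/2$ of the cycles $N,\dots,\ell$ are regular. Hence $r_\ell\ge(1+\eta)^{\ell/2}$ for these $\ell$. Also $r_\ell\ge r_N\ge T^4$. Therefore, for $N\le\ell\le\sigma$,
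$$X_\ell\le\max(\ell,T),\qquad\sqrt{r_\ell u_0}\ge2\max(\ell,T).$$
These two inequalities are $\mathcal F_{\ell-1}$-measurable. By Lemma 3(c), the probability that they hold and $\sigma=\ell$ is at most $CNe^{-\max(\ell,T)}$. Summing over $\ell$ gives $\Pr(\sigma<\infty)\le Ce^{-cN}$. Combine this with Lemma 6. ■

### 6.6 The main results

**Proposition 1.** *(Rate of convergence with fixed $N$.)*

**Proof.** Work on $\Omega_N$, where $r_\ell\to\infty$. Write $\operatorname{av}$ for the upper limit of Cesàro averages. By the martingale strong law, adapted variables with bounded conditional second moments have the same $\operatorname{av}$ as their conditional means. We apply this to variables set equal to zero from cycle $\sigma$ on.

Lemma 3(a) gives $\operatorname{av}(\tau_\ell-K')^+\le Ce^{-cN}$, proving (d). Let $I_\ell$ indicate that cycle $\ell$ is not good. Lemmas 3(a), 5 and 7 give $\operatorname{av}I_\ell\le C/N$ and $\operatorname{av}\Xi_\ell^2\le C/N$.

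Fix $J$. For large $\ell$, apply (15) to the run of good cycles ending at $\ell$, cut off at length $J$. This gives
$$\Delta_\ell\le\sum_{j<J}2^{-j}(\Xi_{\ell-j}+A_0I_{\ell-j})+A_04^{-J}.$$
Square, average, and let $J\to\infty$ to obtain

$$\operatorname{av}\Delta_\ell^2\le C/N. \tag{18}$$

*Upper bound in (a).* If cycle $\ell+1$ is regular, the denominator in (1) is at least $\eta^2$. Hence $|\mathcal R(\rho_{\ell+1})-\alpha|\le C\Delta_\ell$. The derivative of $\mathcal R$ is negative and bounded away from zero on $[\eta,1/\eta]$, so $|\rho_{\ell+1}-\rho|\le C\Delta_\ell$.

If the cycle is irregular, Lemma 2 and $\log(1+t)\le\sqrt t$ give
$$[\log(1+\rho_{\ell+1})-\gamma]^2\le C+8\chi D_\ell^{-2}1\{D_\ell<D_0\}.$$
By Lemma 3(b) and Cauchy–Schwarz, the last term has $\operatorname{av}$ at most $Ce^{-cN}$. Now use (18) and Lemma 7.

*Lower bound in (a).* Put $w=e^{-\rho y^2}$ and $F(\mu)=\mu(w)^2-\alpha\mu(w^2)$. Let $c_0=2^{-d/2}/4$, and define $R_1$ by $e^{-R_1^2}=c_0$. If $\Delta_\ell\le c_0$, then $\mu_{\ell,k}(y\le R_1)\ge c_0$ at every stage.

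For all large $r$, the variance of $2vw-\alpha w^2$ after one admissible step from a point with $y\le R_1$ is bounded below by a positive constant, uniformly in $v\in[0,1]$. Otherwise (7) would give, along a subsequence, zero variance in the quadratic model. That is impossible, since there the transition has a component with everywhere positive density and the function is continuous and nonconstant.

Condition on the history before an executed step $k$ of a late cycle, and suppose that $\mu_{\ell,k-1}(y\le R_1)\ge c_0$. With $\widetilde\mu=\mu_{\ell,k-1}P_{\ell,k}$,
$$F(\mu_{\ell,k})=F(\widetilde\mu)+\xi_{\ell,k}\left(2\widetilde\mu(w)w-\alpha w^2\right)+\xi_{\ell,k}(w)^2 .$$
The middle term is an average of bounded independent variables whose variances sum to at least $cN$. By the Berry–Esseen theorem, it falls in a given interval of length $4\epsilon/\sqrt N$ with probability at most $C(\epsilon+N^{-1/2})$. The last term exceeds $\epsilon/\sqrt N$ with probability at most $1/(\epsilon\sqrt N)$. Fixing $\epsilon$ small and then taking $N$ large, we obtain
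$$\Pr\left(|F(\mu_{\ell,k})|\le\epsilon/\sqrt N\right)\le1/(4K').$$

Sum over $k\le K'$ and apply the strong law. The cycles with $\tau_\ell\le K'$, $\Delta_\ell\le c_0$ and $|F(\mu_\ell)|\le\epsilon/\sqrt N$ have upper density at most $1/4$. By (18) and $\operatorname{av}I_\ell\le C/N$, there is therefore a set of cycles of lower density at least $1/2$ on which $|F(\mu_\ell)|>\epsilon/\sqrt N$ and cycle $\ell+1$ is regular.

The function $t\mapsto\mu_\ell(e^{-ty^2})^2-\alpha\mu_\ell(e^{-2ty^2})$ is $(3/\eta)$-Lipschitz on $[\eta,1/\eta]$. It vanishes at $\rho_{\ell+1}$ and equals $F(\mu_\ell)$ at $\rho$. On that set of cycles, $|\log(1+\rho_{\ell+1})-\gamma|\ge c/\sqrt N$. This proves the lower bound.

*Part (b).* For large $\ell$, $\log r_\ell$ differs from $\sum_{j\le\ell}\log(1+\rho_j)$ by a fixed random number. Apply (a) and Cauchy–Schwarz, and enlarge $N_0$ so that $CN_0^{-1/2}<\gamma$.

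*Part (c).* By Lemma 3(c) and Borel–Cantelli, $\mu_\ell(V)\le e^{W_\ell+\ell}$ eventually. With Lemma 7, every particle eventually has $y\le\log N+2\ell+C\le3\ell$.

By Lemmas 1(c) and 3(a), the expected number of near proposals with $y\le\ell^{-2}$ in the first $\tau'_\ell$ steps of cycle $\ell$ is at most $CN\ell^{-2}$. So in all sufficiently late cycles every accepted proposal has $U\ge\ell^{-4}/r_\ell$. This threshold decreases to zero. The finitely many earlier positions have $U>0$, because $\overline\Theta$ is Lebesgue null. Hence eventually
$$\ell^{-4}/r_\ell\le U(\theta_i^{(\ell)})\le9\ell^2/r_\ell\qquad(i=1,\dots,N).$$
Part (c) follows from (b) and (5). ■

**Corollary 1.**

**Proof.** Put $x=\sqrt{r_\ell}(\theta-\theta^*)$. By Lemmas 3(e) and 7, the cycles that are not both regular and steady have upper density $O(1/N)$. In the remaining late cycles, (9) and (12) bound $\mu_{\ell,k}(V)$ by a constant, and $|x|\le2y/\sqrt{\kappa_1}$.

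Multiply the monomials in $x$ of degrees one and two by a smooth cutoff. If its radius is large enough, this changes their means by an arbitrarily small amount, both under these $\mu_{\ell,k}$ and under $N(0,-H^{-1})$. It therefore suffices to control finitely many functions $\varphi(x)$ with $\varphi\in C_c^1$, which we scale so that $\|\varphi\|\le1/2$.

Lemma 4 holds, with the same proof, for $\varphi(\sqrt{r'}(\theta-\theta^*))$ minus the mean of $\varphi$ under $N(0,-H^{-1})$. Indeed $\Gamma$ is now invertible, and the limiting function is centered in the quadratic model. The functions $\varphi(\sqrt{\bar r'}(\theta-\theta^*))$ are Lipschitz in $\log\bar r'$ in supremum norm, so they may be added to the test functions in Lemma 5. Keeping $\Omega_N$ unchanged, the proof of (18) bounds the time average of their squared errors, maximized over stages, by $C_\varepsilon/N$. Markov's inequality for time averages completes the proof. ■

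**Proposition 2.** *(Failure of fixed designs.)*

**Proof.** The sums $T_t=\sum_{j>t}s_j^{-1/2}$ decay at least exponentially. There is therefore $C'$ such that $T_t\le C's_t^{-1/2}$ for infinitely many $t$. Otherwise, for every $C'$ we would eventually have $T_{t-1}\le(1+1/C')T_t$, which contradicts exponential decay when $C'$ is large.

Put $R'=4N\sqrt{mb}\,C'$ and $e_t=R's_t^{-1/2}$. For large $t$, each particle ends step $t$ at distance at least $e_t$ from $\overline\Theta$ with probability bounded below by some $c'>0$, wherever it starts. If it starts at distance at least $2e_t$, an increment of length at most $e_t$ suffices, whether or not it is accepted. Otherwise write its position as $\phi+s\omega$. It proposes a point in the ball of radius $e_t$ about $\phi+2e_t\omega$ with probability bounded below, and by (5) it accepts with probability at least $\Lambda^{-1}\exp(-9\kappa_2R'^2)$.

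Now take a large $t$ with $T_t\le C's_t^{-1/2}$. The total length of all increments proposed after step $t$ has conditional mean at most $N\sqrt{mb}\,T_t\le e_t/4$. It is therefore at most $e_t/2$ with conditional probability at least $1/2$. Selection only copies particles. So, given the history through step $t-1$, with probability at least $(c')^N/2$ all later particles remain at distance at least $e_t/2$ from $\overline\Theta$.

The event in the proposition thus has conditional probability at least $(c')^N/2$ at infinitely many times. By Lévy's zero–one law it has probability one. ■
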